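# Sharp convergence rates for the optimization of trigonometric polynomials with crystallographic symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Hubert, Metzlaff, Moustrou and Riener minimize trigonometric polynomials with Weyl group symmetry through a moment–SOS hierarchy on the orbit space, which is described by a polynomial matrix inequality. They prove convergence under an Archimedean hypothesis and give no rate. We remove the hypothesis and determine the rate for two descriptions.

With the Gram matrix of generating equivariant vector fields, the relative error for degree $\ell\ge1$ at order $d\ge C\ell$ is at most $C(\ell/d)^4$. This holds for every finite group of lattice symmetries, with $C$ independent of the objective, $\ell$ and $d$. It is sharp for all root systems other than $\mathrm A_1$ and $\mathrm A_2$. For $\mathrm A_2$ and a fixed objective, the worst-case rate is $d^{-6}$.

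With the Hermite matrix of the original hierarchy, in rank at least two, the sharp rate is $(\ell/d)^4$ in type $\mathrm C$ and only $(\ell/d)^2$ in types $\mathrm A$, $\mathrm B$, $\mathrm D$ and $\mathrm G$. The upper bounds in $\ell/d$ extend to the max–min problems behind spectral bounds for chromatic numbers.

## 1 Introduction

Symmetry reduces the size of the semi-definite programs that bound the minimum of a trigonometric polynomial. This article determines the accuracy of one such reduction, the Chebyshev moment–SOS hierarchy of Hubert, Metzlaff, Moustrou and Riener [HMMR22, HMMR23].

In one variable, nothing is lost. An even trigonometric polynomial is a polynomial in $z=\cos(2\pi u)$. If it is nonnegative, then the Markov–Lukács theorem writes it as

$$q(z)+(1-z^2)\,Q(z)\tag{1.1}$$

with sums of squares $q,Q$. Note that $1-z^2$ is proportional to the square of the derivative of $z$.

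For a Weyl group, the interval $[-1,1]$ becomes the orbit space of the torus, and $1-z^2$ becomes a matrix $P$. There are two natural choices. The hierarchy of [HMMR22] uses the Hermite matrix $H$ of [HMR22]. The other choice, mentioned in [HMMR23, Remark 2.10], is the Gram matrix $\Gamma$ of Procesi and Schwarz [PS85]. Under the Archimedean hypothesis of Hol and Scherer [HS05], the hierarchy and its max–min version converge [HMMR22, Proposition 3.10 and Theorem 3.13].

Rates for sums of squares hierarchies have been studied intensively. Bach and Rudi [BR23] obtain the error $O(d^{-2})$ at order $d$ on the torus, without symmetry reduction. For Archimedean matrix inequalities, Huang [Hua24] obtains $O(d^{-1/(7\eta+3)})$, where $\eta$ is a Łojasiewicz exponent. The closest work is the announcement [TGH+26], which comes with Lean certificates. For Archimedean scalar constraints, it gives the optimal rate $\log^4(d)/d^2$ in general and $d^{-4}$ when the active constraints have linearly independent gradients. The first bound extends to matrix inequalities through the scalarization used in [Hua24]. The second covers the torus itself and the cube, which is the orbit space of $\mathrm A_1\times\dots\times\mathrm A_1$.

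Orbit spaces in general are not covered by the second bound. Already the deltoid of $\mathrm A_2$ has cusps, and a cusp has no description with independent gradients. Nor can one simply average a certificate on the torus. Averaging produces one block for every irreducible representation of the group [GP04], whereas the Chebyshev hierarchy has only two blocks.

We prove that the Archimedean hypothesis always holds for $H$ and $\Gamma$. For an objective of degree at most $\ell$, with $\ell\ge1$ and $d\ge C\ell$, the relative error is at most $C(\ell/d)^2$ with $H$ (Theorem 3.4) and at most $C(\ell/d)^4$ with $\Gamma$ (Theorem 3.7). The latter bound holds for every finite group of lattice symmetries. The constant depends on the lattice, the group, the notion of degree and the matrix. For root systems, we determine all exact exponents (Theorem 4.5).

| Root system of rank $n\ge2$ | Hermite matrix $H$ | Gram matrix $\Gamma$ |
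|---|---|---|
| $\mathrm A_2$ | 2 | 6 |
| $\mathrm A_n\ (n\ge3)$, $\mathrm B_n$, $\mathrm D_n\ (n\ge4)$, $\mathrm G_2$ | 2 | 4 |
| $\mathrm C_n$ | 4 | 4 |
| $\mathrm E_6,\mathrm E_7,\mathrm E_8,\mathrm F_4$, reducible | – | 4 |

Table 1: The exponent $\kappa$ such that the error is $O(d^{-\kappa})$ for every fixed objective and at least $c\,d^{-\kappa}$ for some objective.

As an application, we bound the error of the max–min hierarchy. For the cube in dimension $n\ge2$, where the spectral bound $2^n$ is sharp [HMMR22, Theorem 4.7], the relaxation with the fundamental weights as support yields $2^n-\Theta(d^{-4})$.

## 2 Trigonometric polynomials and orbit spaces

Let $\Omega=\mathbb Z\omega_1\oplus\dots\oplus\mathbb Z\omega_n$ be a lattice in $\mathbb R^n$ with dual $\Lambda$, and set $\mathbb T:=\mathbb R^n/\Lambda$. Let $\mathcal W\subseteq \mathrm O_n(\mathbb R)$ be a finite group that preserves $\Omega$. In the **root system case**, $\mathcal W$ is a Weyl group and the $\omega_i$ are the fundamental weights.

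### 2.1 Degrees and relaxations

Trigonometric polynomials are linear combinations of the functions $e^\mu(u)=\exp(-2\pi i\langle\mu,u\rangle)$ with $\mu\in\Omega$. Their **degree** is the largest norm of a frequency $\mu$, for a fixed $\mathcal W$-invariant norm. For an irreducible root system with highest root $\rho_0$, the norm $\max_{A\in\mathcal W}\langle A\mu,\rho_0\rangle$ gives the weighted degree of [HMMR22].

We write $|\cdot|$ for the Euclidean norm and $\|g\|_1$ for the sum of the moduli of the coefficients of $g$. The average of $g$ over $\mathcal W$ is $\mathcal Rg$, and $\mathfrak c_\mu:=\mathcal Re^\mu$ is a generalized cosine. For $k\in\mathbb Z$, set $(\psi_kg)(u):=g(ku)$.

Let $\mathcal A$ be the algebra of real-valued invariant trigonometric polynomials, and let $\mathcal F_d$ be the subspace of degree at most $d$. In the root system case, $\mathcal A=\mathbb R[z_1,\dots,z_n]$, where the $z_i$ are the real generalized cosines of [HMMR22, Corollary 2.16].

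Let $P\in\mathcal A^{m\times m}$ be symmetric and positive semi-definite on $\mathbb T$, and set $D:=\lceil\deg(P)/2\rceil$. Define

$$M_d=M_d(P):=\Big\{\sum_a q_a^2+\sum_aQ_a^tPQ_a\ \Big|\ q_a\in\mathcal F_d,\ Q_a\in\mathcal F_{d-D}^m\Big\}$$

and $M(P):=\bigcup_dM_d$. We have $q^2M_d\subseteq M_{d+k}$ for $q\in\mathcal F_k$. For $d\ge D$ and $f\in\mathcal F_{2d}$ with minimum $f^*$, the Chebyshev relaxations of order $d$ are

$$
\begin{aligned}
f^d_{\rm sos}&:=\sup\{\lambda\mid f-\lambda\in M_d\},\\
f^d_{\rm mom}&:=\inf\{\mathcal L(f)\mid\mathcal L\in\mathcal F_{2d}^*,\ \mathcal L(1)=1,\ \mathcal L\ge0\text{ on }M_d\}.
\end{aligned}
$$

They satisfy $f^d_{\rm sos}\le f^d_{\rm mom}\le f^*$. If $\det P\ne0$ in $\mathcal A$, then the Haar measure is strictly feasible for the moment program, and so $f^d_{\rm sos}=f^d_{\rm mom}$ by semi-definite duality. We measure errors relative to $\operatorname{osc}(f):=\max f-f^*$.

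The letters $C,c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\Omega$, $\mathcal W$, the norm and the chosen description of the orbit space.

### 2.2 Admissible matrices

Let $M$ be a quadratic module in an $\mathbb R$-algebra. An element $b$ is **bounded** if $N\pm b\in M$ for some $N\in\mathbb N$. The module is **Archimedean** if all elements are bounded.

**Definition 2.1.** A matrix $P$ as above is **admissible** if the following conditions hold.

1. $M(P)$ is Archimedean.
2. For all $k\in\mathbb Z$, we have $\psi_kP=U_k^tPU_k$, where $U_k\in\mathcal A^{m\times m}$ has degree at most $C(1+|k|)$.

**Lemma 2.2.** *Let $M$ be a quadratic module in a finitely generated $\mathbb R$-algebra $B$.*

1. *The bounded elements form a subalgebra that is integrally closed in $B$.*
2. *[Sch91, Put93] If $\{\phi\in\operatorname{Hom}(B,\mathbb R)\mid\phi(g)\ge0\}$ is compact for some $g\in M$, then $M$ is Archimedean.*
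3. *[Put93, Jac01] If $M$ is Archimedean and $\phi(F)>0$ for all $\phi\in\operatorname{Hom}(B,\mathbb R)$ that are nonnegative on $M$, then $F\in M$.*

*Proof.* Except for integral closedness, these facts are in [Mar08, Chapters 5 and 6]. The remaining one goes back to [Bru79], and we recall a proof. Let $b^k=\sum_{j<k}a_jb^j$ with bounded $a_j$. Since $k\sum_ja_j^2b^{2j}-b^{2k}$ is a sum of squares, we have $N\sum_{j<k}b^{2j}-b^{2k}\in M$ for some $N$. For large $N'$, the univariate polynomials $t^{2k}-N\sum_{j<k}t^{2j}+N'\pm t$ are nonnegative, hence sums of squares. Substituting $b$ and adding gives $N'\pm b\in M$. □

The algebra $\mathbb C[\Omega]$ of all trigonometric polynomials is integral over $\mathcal A\otimes\mathbb C$. Thus every homomorphism $\mathcal A\to\mathbb R$ is the evaluation at some $u\in\mathbb C^n$. With $\xi:=\operatorname{Im}u$, we have $|e^\nu(u)|=\exp(2\pi\langle\nu,\xi\rangle)$.

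Set $t:=2|\mathcal W|$ and $N:=t!$. Let $O(\mu)$ be the multiset of the $t$ vectors $\pm A\mu$ with $A\in\mathcal W$, and define

$$g_\mu:=\sum_{\nu\in O(\mu)}e^\nu\in\mathcal A,\qquad\beta_\mu:=\max_{\nu\in O(\mu)}|e^\nu(u)|\ge1 .$$

The numbers $g_{k\mu}(u)$ are real, and they are the power sums of the $e^\nu(u)$. By Newton's identities, the first $t$ power sums have no common zero in $\mathbb C^t\setminus\{0\}$. Homogeneity yields $c_0>0$, depending only on $t$, with

$$\sum_{k=1}^tg_{k\mu}(u)^{2N/k}\ge c_0\,\beta_\mu^{2N}.\tag{2.1}$$

**Lemma 2.3.** *Let $P$ be admissible. If the evaluation at $u\in\mathbb C^n$ is real on $\mathcal A$ and nonnegative on $M(P)$, then $u\in\mathbb R^n$. In particular, $P\succeq0$ describes the orbit space.*

*Proof.* We have $\psi_kM(P)\subseteq M(P)$. Applying $\psi_k$ to $N'\pm g_\mu\in M(P)$ gives $|g_{k\mu}(u)|\le N'$ for all $k$. By (2.1), $\beta_{j\mu}=\beta_\mu^j$ is bounded in $j\in\mathbb N$. Hence $\beta_\mu=1$ for all $\mu$, and so $\xi=0$. □

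### 2.3 Gram matrices

Let $\mathcal E$ be the $\mathcal A$-module of trigonometric polynomial maps $X:\mathbb T\to\mathbb R^n$ that are **equivariant**, that is, $X(Au)=AX(u)$ for $A\in\mathcal W$. We use the same word for maps to $\mathbb R\oplus\mathbb R^n$, where the action on $\mathbb R$ is trivial.

**Lemma 2.4.** *The module $\mathcal E$ is finitely generated. For fixed generators $X_1,\dots,X_m$, every $X\in\mathcal E$ can be written as $\sum_iQ_iX_i$ with $Q_i\in\mathcal A$ of degree at most $C(1+\deg X)$.*

*Proof.* By Noether's theorem, the $\mathcal A$-module of all trigonometric polynomial maps $\mathbb T\to\mathbb R^n$ has finitely many generators $Y_j$, among which we include the constant unit vectors. Multiplication by $\operatorname{Re}e^{\omega_i}$ or $\operatorname{Im}e^{\omega_i}$ sends each $Y_j$ to a fixed combination of the generators. A map $X$ is a polynomial of degree at most $C\deg X$ in these $2n$ functions. Hence it is a combination of the $Y_j$ with coefficients of degree at most $C\deg X$.

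Now apply the $\mathcal A$-linear projection $Y\mapsto|\mathcal W|^{-1}\sum_AA^{-1}Y(A\,\cdot)$ onto $\mathcal E$. The images of the $Y_j$ generate $\mathcal E$, and they are fixed combinations of the $X_i$. □

We call $\Gamma:=(\langle X_i,X_j\rangle)_{ij}$ a **Gram matrix**. Since $Q^t\Gamma Q=|\sum_iQ_iX_i|^2$, every equivariant trigonometric polynomial $Z:\mathbb T\to\mathbb R\oplus\mathbb R^n$ satisfies

$$|Z|^2\in M_{C(1+\deg Z)}(\Gamma).\tag{2.2}$$

**Proposition 2.5.** *Every Gram matrix is admissible.*

*Proof.* The second condition follows from Lemma 2.4, applied to $\psi_kX_i\in\mathcal E$.

For the first, we keep the notation of (2.1). Fix $0<\delta<1/2$, and let $\Sigma$ be the set of nonzero $\mu\in\Omega$ with $|\mu|\le L$. Take $L$ so large that $\max_{\mu\in\Sigma}\langle\mu,v\rangle\ge(1-\delta^2)L$ for all unit vectors $v$. Define

$$X_{k,\mu}:=\frac{\nabla g_{k\mu}}{2\pi k|\mu|}=-i\sum_{\nu\in O(\mu)}\frac{\nu}{|\nu|}e^{k\nu},\qquad g:=\sum_{\mu\in\Sigma}\sum_{k=1}^tg_{k\mu}^{2N/k-2}\,|X_{k,\mu}|^2\in M(\Gamma).$$

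Consider a real homomorphism, given by $u\in\mathbb C^n$, and let $|\xi|\to\infty$. Then

$$\beta:=\max_{\mu\in\Sigma}\beta_\mu\ge\exp\big(2\pi(1-\delta^2)L|\xi|\big).$$

If $\nu\in\Sigma$ and $\nu/|\nu|$ has distance more than $2\delta$ from $\xi/|\xi|$, then $\langle\nu,\xi\rangle\le(1-2\delta^2)L|\xi|$, so that $|e^\nu(u)|=o(\beta)$ uniformly. Therefore,

$$X_{k,\mu}(u)=-i\frac{\xi}{|\xi|}\,g_{k\mu}(u)+O(\delta\beta_\mu^k)+o(\beta^k),$$

where the $O$-constant depends only on $t$. The value of $|X_{k,\mu}|^2\in\mathcal A$ at $u$ is the bilinear square of this vector, namely $-g_{k\mu}(u)^2+O(\delta\beta_\mu^{2k})+o(\beta^{2k})$. With (2.1), we obtain

$$g(u)\le-(c_0-C_t\delta)\sum_{\mu\in\Sigma}\beta_\mu^{2N}+o(\beta^{2N}),$$

where $C_t$ depends only on $t$. If $\delta$ was chosen below $c_0/C_t$, then $g(u)<0$ for large $|\xi|$. Hence the set of real homomorphisms that are nonnegative on $g$ is closed and bounded, and Lemma 2.2 applies. □

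**Remark 2.6.** In the root system case, the Jacobian $J:=\det(\nabla z_1,\dots,\nabla z_n)$ is a nonzero constant multiple of $\prod_{\rho>0}\sin(\pi\langle\rho,u\rangle)$, the product being over the positive roots. It divides every anti-invariant trigonometric polynomial [Bou68, Chapitre VI, §3, Proposition 2 and Exercice 1]. Replacing a column of this determinant by some $X\in\mathcal E$ gives an anti-invariant. By Cramer's rule, the $\nabla z_i$ generate $\mathcal E$. Thus the matrix $(\langle\nabla z_i,\nabla z_j\rangle)_{ij}$ of [PS85] is a Gram matrix, of size $n$ and determinant $J^2$.

### 2.4 Hermite matrices

Consider the types $\mathrm A_n,\mathrm B_n,\mathrm C_n$ $(n\ge2)$, $\mathrm D_n$ $(n\ge4)$ and $\mathrm G_2$. Up to signs, the orbit of $\omega_1$ consists of vectors $\mu_1,\dots,\mu_m$.

In types $\mathrm B,\mathrm C,\mathrm D$, we have $m=n$ and the $\mu_i$ are the standard basis vectors. In types $\mathrm A$ and $\mathrm G$, we have $m=n+1$ and, up to scaling, the $\mu_i$ are the projections of the standard basis of $\mathbb R^m$ to the hyperplane of coordinate sum zero.

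With $\theta_i:=2\pi\langle\mu_i,u\rangle$, the **Hermite matrix** is

$$H:=Y^tY,\qquad Y_{ij}:=\frac{1}{\sqrt{2m}}\sin\theta_i\,\cos^{j-1}\theta_i\qquad(1\le i,j\le m).\tag{2.3}$$

Expanding its entries in cosines of multiple angles gives the matrix of [HMR22, Theorem 1.1] and [HMMR23, Theorem 2.9]. By Vandermonde's formula, $\det H\neq0$. The isomorphic root systems $\mathrm B_2$ and $\mathrm C_2$ have different Hermite matrices.

**Proposition 2.7.** *The Hermite matrix is admissible. In type $\mathrm C_n$, it is a Gram matrix.*

*Proof.* In type $\mathrm C_n$, the power sums $\sum_i\cos^j\theta_i$ with $1\le j\le n$ generate $\mathcal A$. Their gradients are nonzero multiples of the columns of $Y$, and they generate $\mathcal E$ by Remark 2.6 and the chain rule.

In the other types, substituting the $\theta_i$ defines a homomorphism $\iota$ from the invariant algebra of $\mathrm C_m$ to $\mathcal A$. It maps one Hermite matrix to the other, commutes with $\psi_k$, and increases degrees by at most a constant factor. This gives the second condition of Definition 2.1 and shows that all elements in the image of $\iota$ are bounded.

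The $e^{\pm\mu_i}$ are roots of $\prod_j(x^2-2x\cos\theta_j+1)$, and the $\mu_i$ generate a sublattice of finite index. Hence $\mathcal A$ is integral over the image of $\iota$, and $M(H)$ is Archimedean by Lemma 2.2. □

## 3 Convergence of the Chebyshev hierarchy

We first show that a uniformly small remainder can be absorbed in a certificate at the cost of a constant factor in the degree. After that, it suffices to approximate $f-f^*$ by elements of $M_d$ in the supremum norm. Throughout this section, $P$ is admissible.

### 3.1 From products of tori to certificates of linear degree

A single certificate on a power of $\mathbb T$ gives infinitely many certificates on $\mathbb T$, with controlled degrees.

**Lemma 3.1.** *Let $F$ be a strictly positive trigonometric polynomial on $\mathbb T^N$ that is invariant under the diagonal action of $\mathcal W$. There is a constant $C_F$ such that, for all $k\ge1$ and all integers $k_j$ with $|k_j|\le k$,*

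$$F(k_1u,\dots,k_Nu)\in M_{C_Fk}.$$

*Proof.* Let $B$ be the algebra of real-valued, diagonally invariant trigonometric polynomials in $(u_1,\dots,u_N)$. Let $M'\subseteq B$ consist of the sums of elements $q^2$ and $Q^tP(u_j)Q$, where $q\in B$, $Q\in B^m$ and $1\le j\le N$. The elements $g(u_j)$ with $g\in\mathcal A$ are bounded, and $B$ is integral over the algebra that they generate. Hence $M'$ is Archimedean.

A homomorphism $B\to\mathbb R$ is the evaluation at a point of $(\mathbb C^n)^N$. If it is nonnegative on $M'$, then all $N$ components are real by Lemma 2.3, so its value on $F$ is positive. By Lemma 2.2, $F\in M'$.

Fix one representation of $F$ in $M'$ and substitute $u_j=k_ju$. Its finitely many multipliers become invariants of degree $O(k)$, and $P(u_j)$ becomes $U_{k_j}^tPU_{k_j}$. □

**Lemma 3.2.** *Let $k\ge1$.*

1. *For $g\in\mathcal F_k$, we have $4\|g\|_1\pm g\in M_{Ck}$.*
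2. *Let $\varepsilon>0$, and let $g$ be a trigonometric polynomial of degree at most $k$ with nonnegative coefficients, not necessarily invariant. Then $\varepsilon\,g(0)^2+\mathcal R|g|^2\in M_{C_\varepsilon k}$, where $C_\varepsilon$ is independent of $g$ and $k$.*

*Proof.* For $\mathbf u=(u_1,\dots,u_n)\in\mathbb T^n$, set $E(\mathbf u):=\prod_je^{\omega_j}(u_j)$. If $\mu=\sum_jk_j\omega_j$ has norm at most $k$, then $|k_j|\le Ck$ and $E(k_1u,\dots,k_nu)=e^\mu(u)$.

1\. Apply Lemma 3.1 to $2\pm\operatorname{Re}\mathcal RE$ and $2\pm\operatorname{Im}\mathcal RE$. It follows that $2\pm\operatorname{Re}\mathfrak c_\mu$ and $2\pm\operatorname{Im}\mathfrak c_\mu$ lie in $M_{Ck}$. If $g=\sum_\mu a_\mu e^\mu$, then $g=\sum_\mu\operatorname{Re}(a_\mu\mathfrak c_\mu)$, and the statement follows.

2\. We use Maurey's sampling argument [Pis81]. Assume $g(0)=1$, and draw frequencies $\nu_1,\dots,\nu_N$ independently, with the coefficients of $g$ as probabilities. Lemma 3.1, applied to $\frac1N+\mathcal R|\frac1N\sum_{a}E(\mathbf u_a)|^2$ on $\mathbb T^{nN}$, shows that

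$$\frac1N+\mathcal R\Big|\frac1N\sum_{a=1}^Ne^{\nu_a}\Big|^2\in M_{C_Nk}$$

for every outcome. The expectation is a finite convex combination and equals $\frac2N+(1-\frac1N)\mathcal R|g|^2$. Choose $N$ with $2/(N-1)\le\varepsilon$. □

To pass from the coefficient norm to the supremum norm, we localize with a Fejér kernel. Squared kernels are a standard tool for sums of squares hierarchies [FF21, BR23]. Here they are not squares of invariants, and Lemma 3.2 makes up for that.

**Theorem 3.3.** *Let $P$ be admissible. For all $k\ge1$ and $r\in\mathcal F_k$, we have $C\|r\|_\infty+r\in M_{Ck}(P)$.*

*Proof.* We may assume that $\|r\|_\infty=1$ and that $k$ is an integer. Let $K$ be the average of the $k^n$ functions $e^{\alpha_1\omega_1+\dots+\alpha_n\omega_n}$ with integers $0\le\alpha_j<k$. Then $|K|\le1$ and $\int|K|^2=k^{-n}$ for the Haar probability measure. For $v\in\mathbb T$ and $p\in\{2,3\}$, define elements of $\mathcal F_{Ck}$ by

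$$h_v(u):=\sum_{A\in\mathcal W}|K(Au-v)|^2,\qquad G_p:=k^n\int_{\mathbb T}h_v^p\,dv .$$

For $\mathbf A\in\mathcal W^p$, write $\prod_{i}K(A_iu-v)=\sum_\nu g_{\mathbf A,\nu}(u)\,e^{-\nu}(v)$. Each $g_{\mathbf A,\nu}$ has nonnegative coefficients and degree at most $Ck$, and $g_{\mathbf A,\nu}(0)$ is the coefficient of $e^\nu$ in $K^p$. Parseval's identity gives

$$G_p=k^n\sum_{\mathbf A}\sum_\nu|g_{\mathbf A,\nu}|^2,\qquad k^n\sum_\nu g_{\mathbf A,\nu}(0)^2=k^n\int|K|^{2p}\le1.\tag{3.1}$$

In particular, $\|G_2\|_1\le|\mathcal W|^2$. Lemma 3.2 yields

$$C_1-G_2\in M_{Ck}.\tag{3.2}$$

The tuple $\mathbf A=(I_n,I_n,I_n)$ contributes the constant $k^n\int|K|^6$ to $G_3$. By the Cauchy–Schwarz inequality, this constant is at least $3^{-n}$, because $K^3$ has at most $(3k)^n$ coefficients and their sum is $1$. Since $G_3=\mathcal RG_3$, we can apply the second part of Lemma 3.2 to all other terms in (3.1), with $\varepsilon=3^{-n}/(2|\mathcal W|^3)$. With $c_1:=3^{-n}/2$, this gives

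$$G_3-c_1\in M_{Ck}.\tag{3.3}$$

Next, $r^2h_v$ has at most $Ck^n$ frequencies, and its $L^2$-norm is at most $|\mathcal W|k^{-n/2}$. Hence $\|r^2h_v\|_1\le C$, and $C_2-r^2h_v\in M_{Ck}$ uniformly in $v$. Multiply by the square $k^nh_v^2$ and integrate over $v$. The integrand is a trigonometric polynomial in $v$, so the integral is an average over a finite subgroup of $\mathbb T$. Thus

$$C_2G_2-r^2G_3\in M_{Ck}.\tag{3.4}$$

Adding $C_2$ times (3.2) and $r^2$ times (3.3) to (3.4), we find $C_1C_2-c_1r^2\in M_{Ck}$. Finally, divide by $c_1$ and add $(r+\frac12)^2$. □

### 3.2 The quadratic rate

For even $k\ge2$, let $T_k$ be the univariate Chebyshev polynomial, and define the polynomial

$$q_k(t):=\frac{1-T_k(1-2t)}{2k^2t}.$$

We have $q_k(\sin^2x)=\sin^2(kx)/(k\sin x)^2$ and $q_k(-\sinh^2x)=\sinh^2(kx)/(k\sinh x)^2$. Hence $q_k(0)=1$, $q_k\ge1$ for $t\le0$, and

$$0\le q_k(t)\le1,\qquad t\,q_k(t)\le k^{-2}\qquad(0\le t\le1).\tag{3.5}$$

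As $k$ is even, $q_k\le0$ for $t\ge1$. Therefore, the polynomials $t(1-q_k)$ and $(1-q_k^3)/t$ are nonnegative on $\mathbb R$, and thus sums of squares.

**Theorem 3.4.** *Let $P$ be admissible, for example $P=H$. For $\ell\ge1$, $f\in\mathcal F_\ell$ and $d\ge C\ell$,*

$$f^*-f^d_{\rm sos}\le C\,(\ell/d)^2\operatorname{osc}(f).$$

*Proof.* We may assume $f^*=0$ and $\max f=1$. Write $f=f(1-q_k(f))+fq_k(f)$. The first summand lies in $M_{k\ell}$. The second has degree at most $k\ell$ and supremum norm at most $k^{-2}$. By Theorem 3.3, $f+Ck^{-2}\in M_{Ck\ell}$. Take the largest even $k$ with $Ck\ell\le d$. □

### 3.3 Equivariant sums of squares of smooth maps

Fefferman and Phong [FP78] decompose a nonnegative function with bounded fourth derivatives into squares, by rescaling and induction on the dimension; see also [Bon05]. We follow their scheme and make each step equivariant. The outcome is that the trivial representation and the defining representation suffice.

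Let $G$ be a finite group that acts orthogonally on a Euclidean space $V$. Derivatives are measured in the multilinear operator norm.

**Definition 3.5.** An **$N$-decomposition** of a function $f$ on an invariant open set $U\subseteq V$ is a finite sum $f=\sum_a|X_a|^2$, with smooth equivariant maps $X_a:U\to\mathbb R\oplus V$ and scales $0<r_a\le1$, such that

1. $|\nabla^jX_a|\le Nr_a^{2-j}$ on $U$ for $0\le j\le4$, and
2. each point of $U$ lies in the supports of at most $N$ of the $X_a$.

**Proposition 3.6.** *Let $f>0$ be a smooth invariant function on $V$ with $|\nabla^jf|\le1$ for $0\le j\le6$. Then $f$ has an $N$-decomposition on every open ball $U$ centered at $0$, where $N$ depends only on $\dim V$ and $|G|$.*

*Proof.* We use induction on $\dim V$, the case $V=0$ being trivial. All constants in this proof depend only on $\dim V$ and $|G|$.

*Step 1: Rescaling.* Define the continuous invariant function $\delta$ and the rescaled functions $f_x$ by

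$$\delta(x):=\max_{0\le j\le3}|\nabla^jf(x)|^{1/(4-j)}\in(0,1],\qquad f_x(y):=\delta(x)^{-4}f(x+\delta(x)y).$$

Then $\max_{j\le3}|\nabla^jf_x(0)|=1$, and $|\nabla^jf_x|\le1$ on $V$ for $j=4,5,6$. By Taylor's formula, $|\nabla^jf_x|\le3$ on the unit ball for $j\le6$. It follows that

$$\tfrac12\,\delta(x)\le\delta(x')\le\tfrac32\,\delta(x)\quad\text{whenever }|x'-x|\le\delta(x)/6.\tag{3.6}$$

The cubic Taylor polynomial $p$ of $f_x$ satisfies $p(y)+|y|^4/24\ge0$ on $V$ and $\max_j|\nabla^jp(0)|=1$. The polynomials of degree at most three with these properties form a compact set. None of them has both $p(0)=0$ and $\nabla^2p(0)\preceq0$, since the inequality would force its linear, quadratic and cubic parts to vanish in turn. Hence there is a constant $0<\gamma\le1$ such that $f_x(0)\ge\gamma$ or $\nabla^2f_x(0)$ has an eigenvalue at least $\gamma$.

*Step 2: Local decompositions.* Set $s:=\gamma/12$, $\eta:=\gamma s/100$ and $\tau:=\eta^2/6$. We claim that $f_x$ has a $C$-decomposition on $B(0,\tau)$ with respect to the stabilizer $G_x$.

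If $f_x(0)\ge\eta^2$, then $f_x\ge\eta^2/2$ on this ball, and the single map $(\sqrt{f_x},0)$ suffices.

Otherwise, let $V_1$ be the eigenspace of the largest eigenvalue of $\nabla^2f_x(0)$, and let $V_2:=V_1^\perp$. Both spaces are $G_x$-invariant, and we write $y=(y_1,y_2)$. On $B(0,2s)$, the Hessian $\nabla_1^2f_x$ in the variable $y_1$ is at least $\gamma/2$.

Nonnegativity of $f_x$ at $-\nabla f_x(0)/3$ gives $|\nabla f_x(0)|^2\le6f_x(0)$. For $|y_2|<3\eta$, we thus have $|\nabla f_x(0,y_2)|\le12\eta<\gamma s/4$, and so $f_x(y_1,y_2)>f_x(0,y_2)$ when $|y_1|=s$. Consequently, $f_x(\cdot,y_2)$ has a unique minimizer $w=w(y_2)$ on the ball $|y_1|\le s$, and this minimizer is interior.

By uniqueness, $w$ is $G_x$-equivariant. By the implicit function theorem, it is smooth, with derivatives bounded by $C$ up to order five. Taylor's formula gives

$$f_x(y)=g(y_2)+\big|S(y)^{1/2}(y_1-w)\big|^2,$$

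where

$$g(y_2):=f_x(w,y_2),\qquad S(y):=\int_0^1(1-t)\,\nabla_1^2f_x\big(w+t(y_1-w),y_2\big)\,dt\succeq\frac\gamma4 .$$

The map $S^{1/2}(y_1-w)$ has values in $V_1$, is equivariant, and has derivatives bounded by $C$ up to order four. We give it the scale $1$.

The function $g$ is positive and invariant. Its derivatives are bounded by $C$ up to order six, because $\nabla g=(\nabla_2f_x)(w,y_2)$. Let $0\le\chi\le1$ be a radial cutoff on $V_2$ that equals $1$ on $B(0,\eta)$ and is supported in $B(0,2\eta)$. The induction hypothesis applies to $(\chi g+1-\chi)/C$ and decomposes $g$ on $B(0,\eta)$. Regarding the resulting maps as functions of $y$ proves the claim.

*Step 3: Invariant neighborhoods.* Fix $x\in\overline U$. Among the $|G|$ disjoint intervals $(t,10t]$ with $t=10^{-i}\tau\delta(x)$ and $1\le i\le|G|$, one contains none of the distances $|Ax-x|$ with $A\in G$. Choose such a $t=t(x)$.

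Then $G':=\{A\in G\mid|Ax-x|\le t\}$ is a subgroup. The barycenter $x^*$ of $G'x$ is fixed by $G'$, and it satisfies $|x^*-x|\le t$ and $|Ax^*-x^*|>8t$ for $A\notin G'$. Thus $G_{x^*}=G'$, and the balls of radius $4t$ around the points of $Gx^*$ are disjoint. Call their union $U_x$.

By (3.6), we have $4t\le\tau\delta(x^*)$. Apply Step 2 at $x^*$, undo the rescaling, and extend the maps equivariantly. This yields a $C$-decomposition of $f$ on $U_x$ with scales at most $\delta(x^*)\le\frac32\delta(x)$. A sum of radial cutoffs gives an invariant function $\phi_x$ with compact support in $U_x$, such that $\phi_x=1$ on $B(x^*,2t)\supseteq B(x,t)$ and $|\nabla^j\phi_x|\le C\delta(x)^{-j}$ for $j\le4$.

*Step 4: Gluing.* Choose a maximal family of points $x_b\in\overline U$ with

$$|x_b-x_{b'}|\ge10^{-|G|}\tau\min\{\delta(x_b),\delta(x_{b'})\}\qquad(b\ne b').$$

It is finite, since $\delta$ has a positive minimum on $\overline U$. By maximality, the balls $B(x_b,t(x_b))$ cover $U$.

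If $x\in U_{x_b}$, then $|Ax-x_b|\le\delta(x_b)/6$ for some $A\in G$, so $\delta(x_b)$ is comparable to $\delta(x)$ by (3.6). Comparing volumes, we see that this happens for at most $C$ indices $b$.

On $U$, the invariant functions $\chi_b:=\phi_{x_b}(\sum_{b'}\phi_{x_{b'}}^2)^{-1/2}$ therefore satisfy $\sum_b\chi_b^2=1$ and $|\nabla^j\chi_b|\le C\delta(x_b)^{-j}$. The latter bound is at most $Cr_a^{-j}$ for every scale $r_a$ of the decomposition on $U_{x_b}$. Multiply the maps of that decomposition by $\chi_b$ and extend them by zero. By Leibniz's rule, all these maps together form the required decomposition. □

### 3.4 The quartic rate

**Theorem 3.7.** *Let $\mathcal W$ be any finite orthogonal group that preserves $\Omega$, and let $P=\Gamma$ be a Gram matrix. For $\ell\ge1$, $f\in\mathcal F_\ell$ and $d\ge C\ell$,*

$$0\le f^*-f^d_{\rm mom}\le f^*-f^d_{\rm sos}\le C\,(\ell/d)^4\operatorname{osc}(f).$$

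*Proof.* Assume $f^*=0$ and $\max f=1$. Let $k\ge\ell$ and $\varepsilon:=(\ell/k)^4$. Bernstein's inequality gives $|\nabla^jf|\le C\ell^j$ for $j\le6$.

Independently of $f$, fix finitely many smooth invariant functions with $\sum_b\chi_b^2=1$ on $\mathbb T$, as follows. Each $\chi_b$ is supported in $\mathcal WB_b$, where $B_b$ is an embedded open ball with center $u_b$, and $AB_b\cap B_b=\emptyset$ unless $Au_b=u_b$ in $\mathbb T$.

The function $y\mapsto(f(u_b+y/\ell)+\varepsilon)/C$ satisfies the hypotheses of Proposition 3.6 for the stabilizer of $u_b$. Decompose it on the ball that corresponds to $B_b$; the constant does not depend on the radius of this ball. Then undo the scaling, extend equivariantly and multiply by $\chi_b$. We obtain finitely many smooth equivariant maps $X_a:\mathbb T\to\mathbb R\oplus\mathbb R^n$ such that, everywhere on $\mathbb T$,

$$f+\varepsilon=\sum_a|X_a|^2,\qquad|X_a|\le Cr_a^2,\qquad\sum_ar_a^2\,|\nabla^4X_a|\le C\ell^4.\tag{3.7}$$

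Let $\varphi$ be a real radial Schwartz function whose Fourier transform equals $1$ near $0$ and is supported in the unit ball of the degree norm. Then

$$Z_a(u):=\int_{\mathbb R^n}X_a(u-y/k)\,\varphi(y)\,dy$$

is an equivariant trigonometric polynomial of degree at most $k$, and $|Z_a|\le Cr_a^2$. As $\varphi$ has integral $1$ and its higher moments vanish, Taylor's formula gives

$$|Z_a(u)-X_a(u)|\le k^{-4}\int_{\mathbb R^n}\int_0^1|\nabla^4X_a(u-ty/k)|\,|y|^4|\varphi(y)|\,dt\,dy .$$

Multiply by $|Z_a|+|X_a|\le Cr_a^2$, sum over $a$, and apply (3.7) under the integral. The remainder $r:=f+\varepsilon-\sum_a|Z_a|^2\in\mathcal F_{2k}$ thus satisfies $\|r\|_\infty\le C\varepsilon$. By (2.2) and Theorem 3.3, we have $f+C\varepsilon\in M_{Ck}(\Gamma)$. Take $k=d/C$. □

### 3.5 Example: The deltoid

For $\mathrm A_2$, the two blocks of $M(\Gamma)$ miss only the sign representation. This leads to a better rate.

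**Theorem 3.8.** *For the root system $\mathrm A_2$, $P=\Gamma$ and $f\in\mathcal A$, we have $f^*-f^d_{\rm sos}=O(d^{-6})$, with a constant that depends on $f$.*

*Proof.* Set $y_i:=e^{\mu_i}$ and

$$s:=1-|\mathfrak c_{\omega_1}|^2=\frac19\sum_{i<j}|y_i-y_j|^2\in[0,1].$$

Since $\langle\mu_i,\mu_j\rangle$ is proportional to $\delta_{ij}-\frac13$, the function $|\nabla z_1|^2+|\nabla z_2|^2=|\nabla\mathfrak c_{\omega_1}|^2$ is a positive multiple of $s$. Moreover, $J^2=c\prod_{i<j}|y_i-y_j|^2\le Cs^3$.

The rotation $R$ by $\pi/2$ satisfies $RA=\det(A)AR$ for $A\in\mathcal W$. Hence $JR\nabla z_i\in\mathcal E$, and so $J^2s\in M(\Gamma)$. For even $k$, write

$$J^2=J^2s\cdot\frac{1-q_k(s)^3}{s}+J^2q_k(s)^3 .$$

The first summand lies in $M_{Ck}$. By (3.5), the second has supremum norm at most $Ck^{-6}$. Theorem 3.3 gives $J^2+C_1k^{-6}\in M_{Ck}$.

By a theorem of Scheiderer [Sch06], a nonnegative polynomial on a nonsingular affine real surface with compact real locus is a sum of squares. Thus $f-f^*=\sum_j\mathcal R(g_j^2)$ with real trigonometric polynomials $g_j$. Plancherel's formula on $\mathcal W\cong\mathfrak S_3$ reads

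$$\mathcal R(g^2)=(\mathcal Rg)^2+g_-^2+2|X_1|^2+2|X_2|^2 .$$

Here $g_-:=\frac16\sum_A\det(A)\,g(A\,\cdot)$ lies in $J\mathcal A$, and $X_i:=\frac16\sum_Ag(A\,\cdot)A^{-1}v_i$ lies in $\mathcal E$, for an orthonormal basis $v_1,v_2$.

Hence $f-f^*=h+\sigma J^2$, where $h\in M(\Gamma)$ and $\sigma$ is a sum of squares in $\mathcal A$. Choose $N$ with $N-\sigma\in M(\Gamma)$. Then

$$f-f^*+C_1Nk^{-6}=h+\sigma\,(J^2+C_1k^{-6})+C_1k^{-6}(N-\sigma)\in M_{Ck+C_f},$$

where $C_f$ does not depend on $k$. □

## 4 Sharpness and spectral bounds

### 4.1 Rescaling a certificate

Lower bounds for sums of squares hierarchies were obtained from derivative estimates by Stengle [Ste96] and by Baldi and Slot [BS24]. We use the same principle at the scale $1/d$ around a zero.

Let $f\in\mathcal A$ be nonnegative, and let $u_0\in\mathbb T$ have finite order. Assume that

$$f(u_0+x)=p(x)+O(|x|^{2s+1}),\tag{4.1}$$

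where $p$ is a nonzero form of degree $2s\ge2$. We call $f$ **$2s$-slow** for $P$ if there is $c>0$, depending on $f$ and $u_0$, such that

$$\psi_jf+\varepsilon\in M_d(P)\quad\Longrightarrow\quad\varepsilon\ge c\,(j/d)^{2s}$$

for all integers $1\le j\le d$ with $ju_0=u_0$. For a smooth map $Z$, let $Z^{[t]}$ be the homogeneous part of degree $t$ in its Taylor expansion at $u_0$.

**Lemma 4.1.** *Assume that $b^2P=Y^tY$, where $b$ and the entries of $Y$ are real trigonometric polynomials and $b(u_0)=1$. If $f$ satisfies (4.1) and is not $2s$-slow, then there are finitely many $q_a\in\mathcal A$ and $Q_a\in\mathcal A^m$ with*

$$p=\sum_a\big((bq_a)^{[s]}\big)^2+\sum_a\big|(YQ_a)^{[s]}\big|^2.\tag{4.2}$$

*Proof.* There is a sequence of triples $(j,d,\varepsilon)$ with $\psi_jf+\varepsilon\in M_d$ and $\lambda^{2s}\varepsilon\to0$, where $\lambda:=d/j$. Enlarging $d$ slowly, we may assume $\lambda\to\infty$.

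The certificate gives $b^2(\psi_jf+\varepsilon)=|Z|^2$, where the vector $Z$ consists of blocks $bq_a$ and $YQ_a$ and has degree $O(d)$. Set $\widetilde Z(x):=\lambda^sZ(u_0+x/d)$. Then

$$|\widetilde Z(x)|^2=b(u_0+x/d)^2\,\big(\lambda^{2s}f(u_0+x/\lambda)+\lambda^{2s}\varepsilon\big).$$

The right-hand side is at most a fixed multiple of $(1+|x|)^{2s}$ on $\mathbb R^n$, and its Taylor coefficients at $0$ converge to those of $p$.

The frequencies of $\widetilde Z$ lie in a fixed ball, so $\widetilde Z=\widetilde Z*\varphi$ for a fixed Schwartz function $\varphi$. By Minkowski's inequality, every partial derivative of $\widetilde Z$ at $0$ is bounded along the sequence, whatever the length of the vector $Z$.

Let $\widetilde Z_t$ be the Taylor part of degree $t$ of $\widetilde Z$ at $0$. The part of degree $2t$ of $|\widetilde Z|^2$ is

$$|\widetilde Z_t|^2+2\sum_{i<t}\langle\widetilde Z_i,\widetilde Z_{2t-i}\rangle .$$

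By induction, $\widetilde Z_t\to0$ for $t<s$, and then $|\widetilde Z_s|^2\to p$. Hence $p$ lies in the closure of the cone of forms (4.2).

This cone is closed. Indeed, choose bases of the finite-dimensional spaces of all $(bq)^{[s]}$ and all $(YQ)^{[s]}$. The cone is then the image of a product of two positive semi-definite cones under a linear map that annihilates no nonzero element of the product. □

For $H$ and $\Gamma$, we take $b=1$. The general case shows that, from dimension four on, no other description improves on Theorem 3.7. The Choi–Lam form is used in the same way for the cube in [TGH+26, Theorem 2.17].

**Proposition 4.2.** *Let $n\ge4$. For every $\mathcal W$ and every $P$ that is positive semi-definite on $\mathbb T$, some $f\in\mathcal A$ is $4$-slow.*

*Proof.* Diagonalize $P$ by congruence over the real function field of $\mathbb T$. By Artin's theorem, the diagonal entries are sums of squares in this field. Clearing denominators gives $b^2P=Y^tY$ with $b\ne0$.

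Choose four algebraically independent $g_i\in\mathcal A$, and a point $u_0$ of finite order at which $b\neq0$ and their differentials are independent. Normalize $b(u_0)=1$ and $g_i(u_0)=0$. Let $F$ be a nonnegative quartic form in four variables that is not a sum of squares [CL77]. For $f:=F(g_1,\dots,g_4)$, the form $p$ is not a sum of squares, so (4.2) is impossible. □

### 4.2 Exact exponents for root systems

A **mirror** is a hyperplane $\langle\rho,u\rangle=k$, where $\rho$ is a root and $k\in\mathbb Z$. The stabilizer in $\mathcal W$ of $u_0\in\mathbb T$ is generated by the reflections $s_\rho$ with $\langle\rho,u_0\rangle\in\mathbb Z$ [Bou68, Chapitre V, §3].

**Proposition 4.3.** *Let $s\ge2$, and let $\pm\rho_1,\dots,\pm\rho_s$ be $2s$ distinct roots that form a root subsystem, with $\langle\rho_i,u_0\rangle\in\mathbb Z$. If $f$ satisfies (4.1) with $p=c\prod_i\langle\rho_i,x\rangle^2$, then $f$ is $2s$-slow for every Gram matrix.*

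*Proof.* Otherwise, Lemma 4.1 gives $p=\sum_a|Z_a|^2$, where each $Z_a:\mathbb R^n\to\mathbb R\oplus\mathbb R^n$ is a homogeneous polynomial map of degree $s$ that is equivariant under the $s_{\rho_i}$. Each $Z_a$ vanishes on the $s$ hyperplanes $\rho_i^\perp$. Hence $Z_a=\prod_i\langle\rho_i,x\rangle\,v_a$ with a constant vector $v_a$.

The product changes sign under each $s_{\rho_i}$, and so must $v_a$. Thus $v_a\in\mathbb R\rho_1\cap\mathbb R\rho_2=0$, which contradicts $p\neq0$. □

**Proposition 4.4.** *In types $\mathrm A_n,\mathrm B_n$ $(n\ge2)$, $\mathrm D_n$ $(n\ge4)$ and $\mathrm G_2$, some $f\in\mathcal A$ is $2$-slow for $H$.*

*Proof.* The vector $\rho:=\mu_1-\mu_2$ is a root. The reflection $s_\rho$ exchanges $\mu_1,\mu_2$ and fixes the other $\mu_i$.

In the affine space $\langle\mu_1,u\rangle=\langle\mu_2,u\rangle=\frac12$, choose a rational point $u_0$ that lies only on those mirrors that contain the whole space. A root with an integer value at $u_0$ is then of the form $a_1\mu_1+a_2\mu_2$ with $a_1+a_2\in2\mathbb Z$. In the listed types, such roots are among $\pm\mu_1\pm\mu_2$, so they are parallel or orthogonal to $\rho$. Hence the stabilizer of $u_0$ preserves $\langle\rho,x\rangle^2$.

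By interpolation, choose a real trigonometric polynomial $g$ with $g(u_0+x)=\langle\rho,x\rangle+O(|x|^2)$ that vanishes, together with its gradient, at the other points of $\mathcal Wu_0\subseteq\mathbb T$. Then $f:=\mathcal R(g^2)$ satisfies (4.1) with $p=c\langle\rho,x\rangle^2$.

Take $v\in\mathbb R\rho$ and $v'\in\mathbb R(\mu_1+\mu_2)$ with

$$\langle\mu_1,v\rangle=-\langle\mu_2,v\rangle=\langle\mu_1,v'\rangle=\langle\mu_2,v'\rangle=1 .$$

Let $q\in\mathcal A$ and $Q\in\mathcal A^m$, and let $Y$ be as in (2.3). The functions $q$ and $(YQ)_i$ with $i\ge3$ are $s_\rho$-invariant, so their linear parts at $u_0$ vanish on $v$. Since $\theta_1=\theta_2=\pi$ at $u_0$, the linear parts of $(YQ)_1$ and $(YQ)_2$ are $a\langle\mu_1,x\rangle$ and $a\langle\mu_2,x\rangle$, with the same number $a$.

Therefore, every form (4.2) is at least as large at $v'$ as at $v$. But $p(v')=0<p(v)$, and Lemma 4.1 concludes the proof. □

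**Theorem 4.5.** *Consider a root system of rank $n\ge2$. Let $P$ be the Gram matrix of Remark 2.6 or, in the types of Section 2.4, the Hermite matrix. Let $\kappa$ be the corresponding entry of Table 1. Then $f^d_{\rm sos}=f^d_{\rm mom}$, and the following statements hold.*

1. *Every fixed $f\in\mathcal A$ satisfies $f^*-f^d_{\rm sos}=O(d^{-\kappa})$. Some $f\in\mathcal A$ satisfies $f^*-f^d_{\rm sos}\ge c\,d^{-\kappa}$ for all large $d$.*
2. *If $\kappa\in\{2,4\}$, then, for all $\ell\ge C$ and $d\ge C\ell$,*

$$c\,(\ell/d)^\kappa\le\sup\{f^*-f^d_{\rm sos}\mid f\in\mathcal F_\ell,\ \operatorname{osc}(f)\le1\}\le C\,(\ell/d)^\kappa .$$

*Proof.* The two relaxations agree because $\det P\ne0$. The upper bounds are Theorems 3.4, 3.7 and 3.8, together with Propositions 2.5 and 2.7.

For the lower bounds, it suffices to find a $\kappa$-slow $f$. The first statement then follows with $j=1$. The second follows with the largest $j$ such that $ju_0=u_0$ and $j\deg f\le\ell$.

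For $\kappa=2$, use Proposition 4.4. In all other cases, $P$ is a Gram matrix, and we take $f=J^2$. By Remark 2.6 and Proposition 4.3, $J^2$ is $2s$-slow if some rational point lies on exactly $s\ge2$ mirrors. For $\mathrm A_2$, the origin gives $s=3$.

For every other root system of rank at least two, the fundamental alcove has two perpendicular facets that meet in a face of codimension two. In the reducible case, this holds because the alcove is an orthogonal product. In the irreducible case, the alcove is a simplex, and the extended Dynkin diagram has two non-adjacent nodes. A rational point in the relative interior of that face gives $s=2$. □

For $\mathrm A_1\times\mathrm A_1$, the objective $J^2$ is proportional to $(1-z_1^2)(1-z_2^2)$. This is the example of [BS24], whose rate $d^{-4}$ is stated in [TGH+26, Theorem 2.12].

### 4.3 Rates for max–min problems

Let $S\subseteq\Omega\setminus\{0\}$ be finite and nonempty. For a probability vector $w\in\mathbb R^S_{\ge0}$, set $f_w:=\sum_{\mu\in S}w_\mu\operatorname{Re}\mathfrak c_\mu$. The max–min problem of [HMMR22, Section 3.5] and its relaxation are

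$$F(S):=\max_w\,(f_w)^*,\qquad f^d_{\rm mix}:=\sup_w\,(f_w)^d_{\rm sos}.$$

The associated spectral bound for the measurable chromatic number is $1-1/F(S)$.

**Corollary 4.6.** *Let $\ell\ge1$ bound the norms of the elements of $S$, and let $d\ge C\ell$. Then $0\le F(S)-f^d_{\rm mix}\le C(\ell/d)^\kappa$, with $\kappa=2$ for the Hermite matrix and $\kappa=4$ for a Gram matrix. The constant does not depend on $S$.*

*Proof.* Apply Theorem 3.4 or Theorem 3.7 to $f_w$ for an optimal $w$, and use $\operatorname{osc}(f_w)\le2$. □

### 4.4 Example: The cube

The freedom to choose the coefficients does not improve the exponent $4$ in general.

**Theorem 4.7.** *Consider the root system $\mathrm C_n$ with $n\ge2$, the set $S=\{\omega_1,\dots,\omega_n\}$ and $P=H$. Then $1-1/F(S)=2^n$ and, as $d\to\infty$,*

$$1-1/f^d_{\rm mix}=2^n-\Theta(d^{-4}).$$

*Proof.* Set $\beta:=1/(2^n-1)$ and $t_i:=\cos(2\pi u_i)$. Then $\binom nj\mathfrak c_{\omega_j}$ is the $j$-th elementary symmetric function of the $t_i$. As in [HMMR22, Theorem 4.7], the weights $w_j=\beta\binom nj$ give

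$$f_w+\beta=g:=\beta\prod_{i=1}^n(1+t_i)\ge0 .$$

Now let $w$ be arbitrary, and assume that $h:=f_w+\beta+\varepsilon\ge0$. The function $h$ is affine in each $t_i$. Its mean over $\{\pm1\}^n$ is $\beta+\varepsilon$, and its value at $(1,\dots,1)$ is $2^n\beta+\varepsilon$. Its values at the other vertices are therefore nonnegative with sum $(2^n-1)\varepsilon$. It follows that $\varepsilon\ge0$, so that $F(S)=-\beta$. It also follows that $0\le h-g\le2^n\varepsilon$ at all vertices, and thus everywhere.

If $h\in M_d$ and $d$ is large, then Theorem 3.3, applied to $g-h$, gives $g+C\varepsilon\in M_d$. At $u_0=(\frac12,\frac12,0,\dots,0)$, the leading form of $g$ is $c\,x_1^2x_2^2$. Proposition 4.3, with the roots $2\mu_1$ and $2\mu_2$, yields $\varepsilon\ge c\,d^{-4}$.

Hence $F(S)-f^d_{\rm mix}\ge c\,d^{-4}$. Since $H$ is a Gram matrix, Corollary 4.6 gives the matching upper bound. □

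## 5 Conclusion

With the Hermite matrix or a Gram matrix, the Chebyshev hierarchy converges without an additional ball constraint. With a Gram matrix, the rate is $(\ell/d)^4$ for every finite symmetry group, despite the singularities of the orbit space. From dimension four on, no description gives the SOS relaxation a better worst-case exponent. Outside type $\mathrm C$, replacing the Hermite matrix by the Gram matrix reduces the worst-case order needed for relative accuracy $\varepsilon$ from $\Theta(\ell\,\varepsilon^{-1/2})$ to $O(\ell\,\varepsilon^{-1/4})$.

Two points remain open. The constants come from finitely many applications of a Positivstellensatz in Lemma 3.1, and we have not estimated their growth with $n$. For $\mathrm A_2$, the constant in Theorem 3.8 depends on the objective, and we do not know whether the uniform bound $C(\ell/d)^6\operatorname{osc}(f)$ holds.
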